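\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FS}{\mathcal{C}}
\newcommand{\Lag}{\mathcal{L}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Convergence and Perpetual Switching of Piecewise Gradient Flows for Block Vanishing Constraint Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The piecewise gradient flow for Mathematical Programs with Blocks of Vanishing Constraints follows a primal-dual flow on one branch and changes the branch at bi-active points. We ask whether this switching can by itself prevent convergence. Under the Guignard Constraint Qualification it can. We give a problem in three variables, with a strictly convex objective and convex branches, on which the flow switches forever and has no limit. This happens for every penalty parameter and an open set of initial values, although the primal variables converge once the switching is stopped. Under the LICQ-type condition it cannot. For suitable fixed parameters and any switching, all trajectories from nearly feasible points approach stationary points of the branches, and they converge if the data are analytic. For almost every linear perturbation of the objective, both the flow and its discretization by reduced subproblems eventually stop switching and converge to a strongly stationary point.
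\end{abstract}

\section{Introduction}

This paper concerns the long-time behavior of a method for \emph{Mathematical Programs with Blocks of Vanishing Constraints}~\cite{PG,NHPK}, which are problems of the form
\begin{equation}\label{eq:mpbvc}\tag{MPBVC}
\begin{aligned}
\min_{x\in\FS}\quad & f(x)\\
\text{s.t.}\quad & g(x)=0,\\
& H_i(x)\ge0,\quad G_{ij}(x)H_i(x)\ge0, && i\le n_H,\ j\le n_G.
\end{aligned}
\end{equation}
All functions are twice continuously differentiable, and $\FS\subset\R^n$ is a compact box with nonempty interior. The case $n_G=1$ is the classical one of Achtziger and Kanzow~\cite{AK}.

Niederer, Hansknecht, Potschka and Kostina~\cite{NHPK}, extending~\cite{HNP}, treat \eqref{eq:mpbvc} by a \emph{piecewise gradient flow}. They introduce slack variables, split their domain into boxes called branches, and follow the projected gradient/antigradient flow of an augmented Lagrangian on one box. A sign test moves the flow to another box. The abstract of~\cite{NHPK} states convergence under the Guignard Constraint Qualification (GCQ). The theorems of~\cite{NHPK,HNP} identify the equilibria with strongly stationary points, but do not address whether a trajectory approaches one.

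On a single convex domain much is known. For convex problems, primal-dual flows converge under standard assumptions~\cite{CMC}, and augmentation removes the limit cycles that can occur without strict convexity~\cite{HOBD}. For nonconvex problems, Potschka and Bock~\cite[Theorem~2]{PB} show that the residual tends to zero if the augmented Lagrangian decreases along the trajectory and further conditions on the trajectory hold. The new element of the piecewise flow is the change of branch, which leads to our question.
\begin{quote}
\emph{Can the switching itself prevent convergence, and which constraint qualification excludes this?}
\end{quote}

Existing results for related methods do not answer it. Convergence theorems for nonconvex multiplier methods with a bounded penalty parameter treat equality constraints~\cite{XW,LDWW}, or nonconvex composite terms whose inner map has a surjective Jacobian~\cite{BST}. For \eqref{eq:mpbvc}, surjectivity would require the gradients of all $H_i$ and $G_{ij}$ to be independent, including the inactive ones. Inequality constraints are treated in~\cite{ZL} with truncated multipliers. Vanishing constraints are covered by safeguarded augmented Lagrangian methods~\cite{DJKM}, whose penalty may grow without bound, and by the SQP method of~\cite{BG}. Neither follows the flow.

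The paper is organized around the following results.
\begin{itemize}
\item In Section~\ref{sec:licq} we prove a convergence theorem under the LICQ-type condition BVC-LICQ. It allows arbitrary switching and needs no convexity, no second-order condition and no assumed bound on the multipliers.
\item In Section~\ref{sec:algorithm} we prove that the discrete method, with reduced subproblems, multiplier resets and growing step sizes, generically converges to a strongly stationary point after finitely many switches.
\item In Section~\ref{sec:examples} we show that GCQ is not enough, even together with BVC-MFCQ. A failure of BVC-LICQ at one point, which is not even a local minimizer, causes perpetual switching for all parameter values.
\end{itemize}

\paragraph{Notation}
Norms are Euclidean, and $C$ denotes a constant that may change from line to line. A pair $(i,j)$ is \emph{bi-active} if $H_i(x)=G_{ij}(x)=0$. The following conditions at a feasible point are taken from~\cite{NHPK}.
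\begin{itemize}
\item \emph{BVC-LICQ}: the gradients of the components of $g$, of the active bounds, and of those $H_i$ and $G_{ij}$ that equal zero are linearly independent.
\item \emph{BVC-MFCQ}: MFCQ holds for each local program obtained by imposing, in every block with a bi-active pair, either $H_i=0$ or $H_i,G_{ij}\ge0$.
\item \emph{GCQ}: the tangent cone and the linearized cone of \eqref{eq:mpbvc} have the same polar.
\end{itemize}
The first condition implies the other two~\cite[Section~2]{NHPK}.

\section{Piecewise Gradient Flows}\label{sec:flow}

We use the vertical form, with primal variables $z=(x,s)$ and
\begin{gather*}
c(z)=\big(g(x),\ (H_i(x)-s_i)_i,\ (G_{ij}(x)-s_{ij})_{ij}\big)\in\R^m,\qquad A(z)=c'(z),\\
\Omega=\{z\mid x\in\FS,\ s_i\ge0,\ s_is_{ij}\ge0\text{ for all }i,j\}.
\end{gather*}
A \emph{signature} $\sigma\in\{0,1\}^{n_H\times n_G}$ defines a box $B_\sigma\subset\Omega$. If $\sigma_{ij}=1$ it imposes $s_{ij}\ge0$ (the upper branch). If $\sigma_{ij}=0$ it imposes $s_i=0$ and $s_{ij}\le0$ (the lower branch). The \emph{branch problem} minimizes $f$ over $B_\sigma$ subject to $c=0$. We put
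\begin{gather*}
\Lag(z,y)=f(x)+y^Tc(z),\qquad \Lag^\rho=\Lag+\tfrac\rho2|c|^2,\\
\lambda=y+\rho c(z),\qquad v=-\nabla_z\Lag^\rho(z,y)=-\nabla_z\Lag(z,\lambda),
\end{gather*}
and write $v_i,v_{ij}$ for the components of $v$ belonging to $s_i,s_{ij}$.

\begin{definition}
Let $\rho,\beta>0$. A \emph{trajectory} is a locally absolutely continuous curve $(z,y):[0,\infty)\to\Omega\times\R^m$, together with signatures $\sigma(t)$, such that for almost every $t$
\begin{equation}\label{eq:flow}
z\in B_{\sigma},\qquad \dot z=P_{\mathcal T(B_\sigma,z)}(v),\qquad \dot y=\beta c(z).
\end{equation}
Here $P_{\mathcal T(B_\sigma,z)}$ is the projection onto the tangent cone.
\end{definition}

For $\beta=1$ this is the flow of~\cite{NHPK} with Euclidean scalar products. Other values of $\beta$ amount to scaling the scalar product of the constraint space. The definition places no restriction on the switching.

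A coordinate of $z$ is \emph{active} if it is a component of $x$ at one of its bounds or a slack equal to zero. Let $\Pi(z)$ be the projection that sets the active coordinates to zero. The derivative of an absolutely continuous function vanishes almost everywhere on each level set. Hence every trajectory satisfies
\begin{equation}\label{eq:Pi}
\dot z=\Pi(z)v\quad\text{almost everywhere.}
\end{equation}
We call $\nu=v-\dot z$ the \emph{reaction}.

\paragraph{The Switching Rule}
The rule of~\cite{NHPK} acts on pairs with $s_i=s_{ij}=0$. It changes $\sigma_{ij}$ from $1$ to $0$ if $v_i\le0$ and $v_{ij}<0$. It changes $\sigma_{ij}$ from $0$ to $1$ if $v_{ij}>0$ or $v_{ij}=0<v_i$. In addition, the subproblems of~\cite{NHPK} discard all vanishing constraints of a block once one of its pairs is on the lower branch. In continuous time we model this by waiving the test $v_i\le0$ in such a block. For $n_G=1$ this changes nothing.

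We only need a closed relaxation of the rule. Let $N(z)$ be the cone of all $\nu$ whose $x$-part is normal to $\FS$ at $x$ and for which each block $i$ satisfies at least one of
\begin{align}
&\nu_i=0,\quad\text{and}\quad s_{ij}\ge0,\ \nu_{ij}\le0,\ \nu_{ij}s_{ij}=0\text{ for all }j;\label{eq:Nplus}\\
&s_i=0,\quad \nu_{ij}=0\text{ for all }j,\quad\text{and}\quad\big(\nu_i\le0\text{ or }\min\nolimits_js_{ij}\le0\big).\label{eq:Nzero}
\end{align}
The map $N$ has a closed graph, and $\Pi(z)\nu=0$ for $\nu\in N(z)$.

\begin{definition}
A trajectory is \emph{admissible} if $\nu(t)\in N(z(t))$ for almost every $t$. A pair $(z,y)$ with $c(z)=0$ is \emph{M-stationary} if $v\in N(z)$. It is \emph{strongly stationary} if, in addition, $v_{ij}=0$ whenever $s_i=0$, and $v_i\le0$ whenever $\min_js_{ij}\ge0$.
\end{definition}

With $\mu=-y$, strong stationarity is the notion of~\cite{NHPK}, and M-stationarity is for $n_G=1$ that of~\cite{HK}. The two agree if no pair is bi-active.

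\begin{lemma}\label{lem:exist}
A trajectory whose signature is left unchanged by the rule at almost every time is admissible. An admissible trajectory starts from every point of $\Omega\times\R^m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\section{Convergence under BVC-LICQ}\label{sec:licq}

The following assumption holds in this section and the next.

\begin{assumption}\label{ass}
Problem \eqref{eq:mpbvc} is feasible and satisfies BVC-LICQ at every feasible point.
\end{assumption}

\subsection{Multiplier Estimates Common to All Branches}

Define the residual
\[
r(z,\lambda)=|\Pi(z)\nabla_z\Lag(z,\lambda)|+|c(z)|,
\]
and call its zeros in $\Omega\times\R^m$ \emph{critical pairs}. Inactive coordinates remain inactive under small perturbations, so $r$ is lower semicontinuous. Along a trajectory, $r=|\dot z|+|c|$ almost everywhere.

The next lemma provides one multiplier estimate that is valid on all branches. Its construction is a variant of the multiplier function of Glad and Polak~\cite{GP}.

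\begin{lemma}\label{lem:Lambda}
There are $\delta,\gamma>0$ and a Lipschitz map $\Lambda$ on the compact set $K=\{z\in\Omega\mid|c(z)|\le\delta\}$ such that, for all $z\in K$ and $\lambda\in\R^m$,
\begin{align}
|\Pi(z)A(z)^T\lambda|&\ge\gamma|\lambda|,\label{eq:gamma}\\
|\lambda-\Lambda(z)|&\le C\,r(z,\lambda).\label{eq:Lambda}
\end{align}
\end{lemma}
\begin{proof}
At a feasible point, BVC-LICQ says exactly that $\Pi A^T$ is injective. If \eqref{eq:gamma} failed for all $\delta,\gamma$, there would be $z_k\to z$ with $c(z)=0$, and unit vectors $\lambda_k\to\lambda$, such that $\Pi(z_k)A(z_k)^T\lambda_k\to0$. Coordinates inactive at $z$ are eventually inactive at $z_k$. Thus $\Pi(z)A(z)^T\lambda=0$, a contradiction.

Let $D(z)$ be the diagonal matrix whose entries are the distances of the coordinates of $z$ from their nearest active values. It is Lipschitz and has the same kernel as $\Pi(z)$. Hence $S=AD^2A^T$ is positive definite on $K$, uniformly by compactness. The map $\Lambda=-S^{-1}AD^2\nabla_zf$ is Lipschitz, and
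\[
\lambda-\Lambda=S^{-1}AD^2\,\Pi\,\nabla_z\Lag(z,\lambda).\qedhere
\]
\end{proof}

\begin{definition}
The problem is \emph{nondegenerate} if distinct critical pairs have distinct objective values and every critical pair $(z^*,\lambda^*)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every active component of $\nabla_z\Lag(z^*,\lambda^*)$ is nonzero.
\item With the active coordinates fixed, the map sending $(z,\lambda)$ to the inactive components of $\nabla_z\Lag$ and to $c(z)$ has an invertible derivative at $(z^*,\lambda^*)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:generic}
For almost every $p\in\R^n$, the problem with objective $f(x)+p^Tx$ is nondegenerate.
\end{lemma}
\begin{proof}
This is a standard use of Sard's theorem, in the manner of~\cite{SR}. See Appendix~\ref{sec:appendix}.
\end{proof}

\begin{lemma}\label{lem:EB}
A nondegenerate problem has finitely many critical pairs $(z^a,\lambda^a)$, and
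\begin{equation}\label{eq:EB}
\min_a\big(|z-z^a|+|\lambda-\lambda^a|\big)\le C\,r(z,\lambda)\qquad\text{on }K\times\R^m.
\end{equation}
The map $\Lambda$ in \eqref{eq:Lambda} can then be chosen constant near each $z^a$.
\end{lemma}
\begin{proof}
Let $(z,\lambda)$ be near a critical pair $(z^*,\lambda^*)$. If $z$ and $z^*$ have the same active coordinates, then (ii) gives $|z-z^*|+|\lambda-\lambda^*|\le Cr$. Otherwise (i) bounds $r$ away from zero, and the same inequality holds. So critical pairs are isolated.

By \eqref{eq:Lambda} and lower semicontinuity, the sublevel sets of $r$ in $K\times\R^m$ are compact. Thus there are finitely many critical pairs, and a minimizer of \eqref{eq:mpbvc} provides at least one. Compactness also gives \eqref{eq:EB} for small $r$. For $r$ bounded away from zero, \eqref{eq:EB} follows from $|\lambda|\le\max_K|\Lambda|+Cr$.

Finally, the $z^a$ are distinct. By \eqref{eq:EB}, any Lipschitz map that equals $\lambda^a$ near $z^a$ for all $a$ satisfies \eqref{eq:Lambda}.
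\end{proof}

\subsection{Convergence for Arbitrary Switching}

\begin{lemma}\label{lem:bounds}
Let $\beta,R>0$. There is $Y$ such that, for all sufficiently large $\rho$, every trajectory with $|c(z(0))|<\delta$ and $|y(0)|\le R$ satisfies
\[
z(t)\in K\ \text{ and }\ |y(t)|\le Y\ \text{ for all }t,\qquad\limsup_{t\to\infty}|c(z(t))|\le Y/\rho.
\]
\end{lemma}
\begin{proof}
Let $\rho\ge\max\{1,\beta\}$, and consider the initial interval on which $|c|<\delta$. By \eqref{eq:Pi},
\[
\dot c=-b-M\lambda,\qquad b=A\Pi\nabla_zf,\qquad M=A\Pi A^T\succeq\gamma^2I.
\]
Both $|b|$ and $\|M\|$ are bounded by a constant $F$ depending only on the data. From $\dot\lambda=\beta c-\rho b-\rho M\lambda$ we obtain
\[
|\lambda(t)|\le(R+\rho\delta)e^{-\rho\gamma^2t}+(F+\delta)/\gamma^2.
\]
Since $\dot y=(\beta/\rho)(\lambda-y)$, variation of constants gives
\[
|y(t)|\le Y_1:=R+(F+R+2\delta)/\gamma^2.
\]
Now $\dot c=-b-My-\rho Mc$ yields $\frac{d}{dt}|c|\le F(1+Y_1)-\rho\gamma^2|c|$. For large $\rho$ the value $\delta$ is never reached, and the assertions follow.
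\end{proof}

\begin{theorem}\label{thm:flow}
Under Assumption~\ref{ass} there is $\beta_0\ge0$, with $\beta_0=0$ for nondegenerate problems, such that the following holds. For all $\beta>\beta_0$ and $R>0$ there is $\rho_0$ such that, for each $\rho\ge\rho_0$, every trajectory with $|c(z(0))|<\delta$ and $|y(0)|\le R$ has these properties.
\begin{enumerate}[label=(\alph*)]
\item It is bounded, and every accumulation point is a KKT pair of a branch problem. If the trajectory is admissible, every accumulation point is M-stationary.
\item If the data are real analytic, it has finite length and converges.
\item If the problem is nondegenerate, it converges. If the trajectory is also admissible, its limit is strongly stationary and its signature is eventually constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Lambda$ from Lemma~\ref{lem:EB} in the nondegenerate case, and from Lemma~\ref{lem:Lambda} otherwise. Let $\kappa$ be its Lipschitz constant. In the second case set $\beta_0=4\kappa^2$.

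\textsc{Step 1: a Lyapunov function for all branches.} In the spirit of exact augmented Lagrangians~\cite{DG}, let
\[
\Phi(z,y)=\Lag^\rho(z,y)+\tfrac1\rho|y-\Lambda(z)|^2.
\]
Write $\dot\Lambda=\frac d{dt}\Lambda(z(t))$, so that $|\dot\Lambda|\le\kappa|\dot z|$. By \eqref{eq:Pi}, $\frac d{dt}\Lag^\rho=-|\dot z|^2+\beta|c|^2$. Using $y-\Lambda=(\lambda-\Lambda)-\rho c$, we get
\begin{equation}\label{eq:Phidot}
\dot\Phi=-|\dot z|^2-\beta|c|^2+2c^T\dot\Lambda+\tfrac2\rho(\lambda-\Lambda)^T(\beta c-\dot\Lambda).
\end{equation}
By \eqref{eq:Lambda}, the last term is at most $\frac14(|\dot z|^2+\beta|c|^2)$ for large $\rho$.

We claim that $2c^T\dot\Lambda\le\frac12(|\dot z|^2+\beta|c|^2)$ for almost all large $t$. If $\beta>4\kappa^2$, this is Young's inequality. In the nondegenerate case, $\dot\Lambda=0$ while $z$ is in a fixed neighborhood of the points $z^a$. Outside it, \eqref{eq:EB} gives $|\dot z|+|c|\ge r_0$ with $r_0>0$ independent of $\rho$. Lemma~\ref{lem:bounds} then gives $4\kappa|c|\le|\dot z|$ for large $\rho$ and $t$, which proves the claim. Hence eventually
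\begin{equation}\label{eq:descent}
\dot\Phi\le-\tfrac14\big(|\dot z|^2+\beta|c|^2\big).
\end{equation}

\textsc{Step 2: proof of (a).} The trajectory is bounded by Lemma~\ref{lem:bounds}. Thus $\Phi$ has a limit $\Phi_\infty$ and $\int_0^\infty r^2\,dt<\infty$. Suppose that $(z,y)(t_k)\to(z^*,y^*)$ with $t_k\to\infty$. Since $\int_{t_k}^{t_k+1}r\,dt\to0$, we can shift the $t_k$ without changing the limit so that $r(t_k)\to0$ and all almost-everywhere relations hold at $t_k$. Along a subsequence the signature is a constant $\sigma$. Then $c(z^*)=0$ and
\[
\nu(t_k)\to-\nabla_z\Lag(z^*,y^*).
\]
Each $\nu(t_k)$ is normal to $B_\sigma$ at $z(t_k)$, and lies in $N(z(t_k))$ in the admissible case. Both properties pass to the limit.

\textsc{Step 3: proof of (b).} We follow \L ojasiewicz~\cite{Loj}. His inequality states that a real analytic function $\phi$ satisfies $|\phi-\phi(u^*)|^\theta\le C|\nabla\phi|$ near any given $u^*$, for some $\theta\in[\frac12,1)$.

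Let $(z^*,y^*)$ be an accumulation point. By \eqref{eq:Lambda}, $y^*=\Lambda(z^*)$, so $\Phi_\infty=\Lag^\rho(z^*,y^*)$. Apply the inequality to $\Lag^\rho$ on each of the finitely many affine spaces obtained by fixing some active coordinates of $z^*$. This gives $|\Lag^\rho-\Phi_\infty|^\theta\le Cr$ near $(z^*,y^*)$. Also $|y-\Lambda|\le(C+\rho)r$. With constants now depending on $\rho$, it follows that $(\Phi-\Phi_\infty)^\theta\le Cr$ at large times spent in that neighborhood.

If $\Phi$ reaches $\Phi_\infty$ at a large time, the trajectory is constant from then on. Otherwise \eqref{eq:descent} gives, in the neighborhood,
\[
|\dot z|+|\dot y|\le-C\tfrac d{dt}(\Phi-\Phi_\infty)^{1-\theta}.
\]
Integrate from a large time at which the trajectory is close to $(z^*,y^*)$. The resulting bound on its length prevents it from leaving the neighborhood, and so holds for all later times.

\textsc{Step 4: proof of (c).} The set of accumulation points is connected and finite, so the trajectory converges. In the admissible case the limit is M-stationary. By \eqref{eq:Nplus} and \eqref{eq:Nzero}, it satisfies $v_iv_{ij}=0$ for all $i,j$. By (i), it therefore has no bi-active pair. Hence it is strongly stationary and lies in only one of the closed boxes $B_\sigma$.
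\end{proof}

Together with Lemma~\ref{lem:generic}, this settles the generic behavior of the unscaled flow.

\begin{corollary}\label{cor:generic}
Let Assumption~\ref{ass} hold, $\beta=1$ and $R>0$. For almost every $p$, and then for all sufficiently large $\rho$, every admissible trajectory for the objective $f(x)+p^Tx$ with $|c(z(0))|<\delta$ and $|y(0)|\le R$ eventually stops switching and converges to a strongly stationary pair.
\end{corollary}

The exceptional null set is needed. Take $f=\frac12(x_1-1)^2+\frac12x_2^2$, $H=x_1$ and $G=x_2$ on $[-2,2]^2$. On the lower branch, $x_1=0$ with multiplier $1$ is at rest. The variable $x_2$, its slack $s$ and its multiplier $y$ obey
\[
\dot x_2=-x_2-\lambda,\qquad\dot s=\lambda,\qquad\dot y=\beta(x_2-s).
\]
This three-dimensional system has a real eigenvector, and $s=0$ in it would force $\rho=\beta$. For $\rho\ne\beta$ we may scale it so that $s<0$. The quantity $x_2^2+s^2+y^2/\beta$ decreases strictly along this ray. So the flow tends to the origin, which is not strongly stationary.

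\section{Convergence of the Practical Algorithm}\label{sec:algorithm}

The algorithm of~\cite{NHPK} differs from a discretization of \eqref{eq:flow} with small steps in two ways. Its step sizes may grow geometrically, and it resets the multipliers of discarded constraints to zero. We treat it with $\beta=1$ and fixed $\rho$.

\paragraph{Reduced Subproblems}
Let $J_k$ be the set of blocks that are entirely on the upper branch at iteration $k$. For $i\notin J_k$ the slacks $s_{ij}$ are \emph{dropped}. We keep vectors of full length by setting $s_{ij}=G_{ij}(x)$ and $y_{ij}=0$ for them. The remaining variables range over the \emph{reduced box}
\[
x\in\FS,\qquad s_i,s_{ij}\ge0\quad(i\in J_k),\qquad s_i=0\quad(i\notin J_k).
\]
Let $E_k$ set the dropped coordinates to zero. For a step size $\tau_k$ put $\pi_k=\rho+\tau_k$. After its auxiliary variable is eliminated, the subproblem of~\cite{NHPK} minimizes
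\[
\psi_k(z)=f(x)+y_k^Tc(z)+\tfrac{\pi_k}2|c(z)|^2+\tfrac1{2\tau_k}|E_k(z-z_k)|^2
\]
over the reduced box. An iteration consists of three operations.
\begin{enumerate}
\item Find a KKT point $z_k^+$ of the subproblem with $\psi_k(z_k^+)\le\psi_k(z_k)$. A global minimizer is one possible choice. Set $y_k^+=y_k+\tau_kc(z_k^+)$ and evaluate $v$ at $(z_k^+,y_k^+)$.
\item Remove each $i\in J_k$ with $s_i=0$ and $v_i\le0$ for which some $j$ has $s_{ij}=0$ and $v_{ij}<0$. Reset its slacks $s_{ij}$ and multipliers $y_{ij}$ as above.
\item Add each $i\notin J_k$ for which every $j$ has $G_{ij}(x)>0$ or $G_{ij}(x)=0<v_i$. Call the result $(z_{k+1},y_{k+1},J_{k+1})$.
\end{enumerate}
We have made two specifications beyond~\cite{NHPK}. The subproblem solver must not increase $\psi_k$. A block returns only when all its pairs pass the test at the same iterate, so that the iterate lies in the new reduced box.

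\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} hold and let the problem be nondegenerate. For $R,\tau_{\min}>0$ and $q\ge1$ there is $\rho_0$ with the following property. If
\[
\rho\ge\rho_0,\quad c(z_0)=0,\quad|y_0|\le R,\quad \tau_k\ge\tau_{\min},\quad\tau_{k+1}\le q\tau_k,
\]
then $J_k$ is eventually constant and $(z_k,y_k)$ converges to a strongly stationary pair.
\end{theorem}
\begin{proof}
All constants are independent of $\rho$ and $k$. Put
\[
c_k^+=c(z_k^+),\qquad\lambda_k^+=y_k+\pi_kc_k^+,\qquad d_k=E_k(z_k^+-z_k)/\tau_k.
\]
The KKT conditions say that $\nu_k=-\nabla_z\Lag(z_k^+,\lambda_k^+)-d_k$ vanishes on the dropped coordinates and is normal to the reduced box. Hence $\Pi(z_k^+)\nu_k=0$ and
\begin{equation}\label{eq:rk}
r(z_k^+,\lambda_k^+)\le|d_k|+|c_k^+|.
\end{equation}

\textsc{Step 1: bounds.} Let
\[
Y=\max\big\{R,\ \gamma^{-1}\big(\max\nolimits_\FS|\nabla f|+\operatorname{diam}(K)/\tau_{\min}\big)\big\}.
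\]
We prove $|y_k|\le Y$ and $|c(z_k)|\le2qY/\pi_k$ by induction. These bounds imply
\begin{equation}\label{eq:psif}
|\psi_k(z_k)-f(x_k)|\le C/\rho.
\end{equation}
The descent condition then gives $\frac\rho2|c_k^+|^2-Y|c_k^+|\le C$. So $z_k$ and $z_k^+$ lie in $K$ for large $\rho$, and \eqref{eq:gamma} gives $|\lambda_k^+|\le Y$. It follows that $|c_k^+|\le2Y/\pi_k$ and that $y_k^+=(\rho y_k+\tau_k\lambda_k^+)/\pi_k$ has norm at most $Y$. A reset only deletes components of $c$ and $y$, and $\pi_{k+1}\le q\pi_k$. This completes the induction. The descent condition also yields
\begin{equation}\label{eq:fdescent}
f(x_{k+1})+\tfrac12\tau_k|d_k|^2\le f(x_k)+C/\rho.
\end{equation}

\textsc{Step 2: short steps.} Let $\Delta>0$ be a lower bound for the differences between the critical values. Call step $k$ \emph{short} if $|d_k|\le\varepsilon$. By \eqref{eq:EB} and \eqref{eq:rk}, the pair $(z_k^+,\lambda_k^+)$ is then within $C(\varepsilon+1/\rho)$ of a critical pair, with index $a=a(k)$. Fix $\varepsilon$ so small that, for large $\rho$, this index is unique and the following hold:
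\begin{itemize}
\item $|f(x_{k+1})-f(x^a)|\le\Delta/4$.
\item Coordinates inactive at $z^a$ are inactive at $z_k^+$.
\item On coordinates active at $z^a$, both $v$ and $\nu_k$ have the strict signs of $-\nabla_z\Lag(z^a,\lambda^a)$.
\end{itemize}
In particular, $z_k^+$ and $z^a$ have the same active coordinates, and none of these is dropped.

Suppose $(i,j)$ is bi-active at $z^a$. Then $i\in J_k$, and normality of $\nu_k$ gives $v_i,v_{ij}<0$. So block $i$ is removed, and step $k+1$ cannot be short with the same index. Conversely, a removal after step $k$ requires a bi-active pair at $z^a$. Thus, if steps $k$ and $k+1$ are short with the same index $a$, then $z^a$ has no bi-active pair and $(z_{k+1},y_{k+1})=(z_k^+,y_k^+)$.

\textsc{Step 3: runs of short steps.} For two such steps we have
\begin{align*}
\psi_{k+1}(z_{k+1})&\le\psi_k(z_k)-\tfrac12\tau_k|d_k|^2+q\tau_k|c_k^+|^2,\\
|y_{k+1}-\lambda^a|^2&\le|y_k-\lambda^a|^2+2\tau_k(\lambda_k^+-\lambda^a-\rho c_k^+)^Tc_k^+.
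\end{align*}
The first inequality uses the descent condition and $\tau_k+\frac12(\tau_{k+1}-\tau_k)\le q\tau_k$. The second uses convexity of the squared norm. Moreover, $|\lambda_k^+-\lambda^a|\le C(|d_k|+|c_k^+|)$ by \eqref{eq:EB}. For large $\rho$, the numbers $\Phi_k=\psi_k(z_k)+\frac q\rho|y_k-\lambda^a|^2$ therefore satisfy
\begin{equation}\label{eq:run}
\Phi_{k+1}\le\Phi_k-\tfrac14\tau_k\big(|d_k|^2+|c_k^+|^2\big).
\end{equation}
By \eqref{eq:psif}, $|\Phi_k-f(x_k)|\le C/\rho$. Consider any finite run of short steps with one index, and use \eqref{eq:fdescent} for its last step. We find that $f$ increases by at most $C/\rho$ over the whole run, whatever its length.

\textsc{Step 4: conclusion.} Call step $k$ \emph{productive} if it is not short, or if steps $k-1$ and $k$ are short with different indices. In the second case $|f(x_{k+1})-f(x_k)|\ge\Delta/2$. By \eqref{eq:fdescent}, for large $\rho$ every productive step decreases $f$ by at least
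\[
\min\{\varepsilon^2\tau_{\min}/4,\ \Delta/2\}.
\]
The steps between two successive productive steps form a run as in Step~3. For large $\rho$, such a run undoes at most half of this decrease. Since $f$ is bounded on $\FS$, only finitely many steps are productive.

Eventually all steps are short with one index $a$. By \eqref{eq:run}, $d_k\to0$ and $c_k^+\to0$, so $(z_k,y_k)\to(z^a,\lambda^a)$. No block is removed any more, so $J_k$ becomes a constant $J$. The vector $-\nabla_z\Lag(z^a,\lambda^a)$ is normal to the reduced box and vanishes on the dropped coordinates. There is no bi-active pair at $z^a$. Each $i\notin J$ has $G_{ij}(x^a)<0$ for some $j$, since otherwise all $G_{ij}(x^a)$ would be positive and $i$ would be added. These facts give strong stationarity.
\end{proof}

\section{Counterexamples under Guignard CQ}\label{sec:examples}

Both examples have block size one. They therefore apply to the unmodified switching rule of~\cite{HNP,NHPK}.

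\subsection{Perpetual Switching}

For $x=(x_1,x_2,w)\in\FS=[-3,3]^2\times[-1,1]$ consider
\begin{equation}\label{eq:ex}
\begin{gathered}
f(x)=x_1+2x_2+\tfrac12(x_1^2+x_2^2)+\tfrac14(4+x_2)w^4,\\
H_1=x_1,\quad G_1=x_2,\qquad H_2=w,\quad G_2=x_1+x_2-w^8.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:ex}
In \eqref{eq:ex}, the objective is strictly convex on $\FS$, and the feasible $x$ of each branch problem form a convex set. BVC-LICQ holds at all feasible points except the origin. GCQ and BVC-MFCQ hold at all feasible points. The origin is not a local minimizer.
\end{lemma}
\begin{proof}
The Hessian of $f$ in $(x_2,w)$ has leading entry $1$ and determinant $3(4+x_2)w^2-w^6\ge2w^2$. So $\nabla^2f$ is positive definite for $w\ne0$, and $f$ is strictly convex on the plane $w=0$. The branches are convex because $G_2$ is concave, and is affine where $H_2=0$.

All constraints other than $G_2$ involve a single coordinate, and at most one of them is active per coordinate. A linear dependence thus requires $G_2=0$, $x_1\in\{0,3\}$ and $x_2\in\{-3,0,3\}$. The origin is the only such feasible point.

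At the origin, the directions $(d_1,1,d_3)$ with $d_1,d_3\in\{0,1\}$ verify BVC-MFCQ. The linearized cone $\{d_1\ge0,\ d_3\ge0\}$ is generated by the feasible directions $\pm e_2$, $e_1$ and $e_2+e_3$, so GCQ holds. The direction $-e_2$ decreases $f$.
\end{proof}

\begin{theorem}\label{thm:switch}
For all $\rho,\beta>0$ there are $w_0>0$ and an open subset $U$ of $\Omega\times\R^4$, containing every $(z,0)$ with $c(z)=0$ and $0<w<w_0$, such that each trajectory of \eqref{eq:ex} starting in $U$ satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If its signature is eventually constant, then $z(t)$ converges.
\item If it is admissible, then $z(t)$ does not converge.
\end{enumerate}
In particular, every admissible trajectory from $U$ switches at arbitrarily large times.
\end{theorem}

The mechanism is as follows. The variable $w$ stays positive and decays only algebraically. It keeps the second pair on its upper branch and exerts a slowly fading force on $x_2$. The multipliers must follow this force, which requires a small constraint violation. On either branch of the first pair, that violation drives the free slack into the bi-active corner.

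\begin{proof}
We number slacks and multipliers in the order $H_1,G_1,G_2,H_2$, so that
\[
c=(x_1-s_1,\ x_2-s_2,\ x_1+x_2-w^8-s_3,\ w-s_4).
\]
The two pairs are $(s_1,s_2)$ and $(s_4,s_3)$. The slack part of $v$ is $\lambda$, and its $x$-part is
\begin{equation}\label{eq:vx}
\big(-1-x_1-\lambda_1-\lambda_3,\ \ -2-x_2-\varphi-\lambda_2-\lambda_3,\ \ -P-\lambda_4\big),
\end{equation}
where $\varphi=w^4/4$ and $P=(4+x_2-8\lambda_3w^4)w^3$. Since $0\in\FS$, every reaction $\nu$ and every $\nu\in N(z)$ satisfies
\begin{equation}\label{eq:sign}
\nu_\ell z_\ell\ge0\quad\text{for all coordinates }\ell.
\end{equation}
We set $y^{\rm lo}=(1,0,-2)$ and $y^{\rm up}=(0,-1,-1)$. Constants may depend on $\rho$ and $\beta$.

\textsc{Step 1: the slow variable.} The vector $F=c+s$ depends only on $x$ and is bounded. By \eqref{eq:Pi}, $s^T\dot s=s^T\lambda$, so
\[
\tfrac12\tfrac d{dt}\big(|s|^2+|y|^2/\beta\big)=y^TF+\rho s^T(F-s)\le C(1+|y|).
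\]
Hence $|\lambda(t)|\le C(1+t)$ whenever $|c(z(0))|<1$ and $|y(0)|<1$.

Let $u=(w+s_4)/2$ and $\xi=(c_4,y_4)$. While $w$ and $s_4$ are inactive,
\begin{equation}\label{eq:slow}
\dot u=-P/2,\qquad\dot\xi=\begin{pmatrix}-2\rho&-2\\\beta&0\end{pmatrix}\xi-\begin{pmatrix}P\\0\end{pmatrix}.
\end{equation}
The matrix is Hurwitz. Choose a Hilbert norm $\|\cdot\|\ge|\cdot|$ and $\alpha>0$ such that $\frac d{dt}\|\xi\|\le-\alpha\|\xi\|+C|P|$. For a small $w_0<\frac12$ define
\[
U=\{|c|<1,\ |y|<1,\ 0<u<w_0,\ \|\xi\|<u/2\}.
\]
Consider the maximal initial interval on which $0<u<w_0$, $\|\xi\|<u$ and $|\lambda_3|w^4<1/16$. On it, $w$ and $s_4$ lie in $(u/2,3u/2)$, and $u^3/16\le P\le26u^3$. Therefore
\[
u(0)^{-2}+t/16\le u(t)^{-2}\le u(0)^{-2}+26t.
\]
It follows that
\[
|\lambda_3|w^4\le C(1+t)u^4\le Cw_0^2,\qquad
\frac d{dt}\frac{\|\xi\|}u\le-\alpha\frac{\|\xi\|}u+Cw_0^2.
\]
For small $w_0$, none of the defining inequalities can become an equality. So the interval is $[0,\infty)$.

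In particular $s_4>0$, and hence $s_3\ge0$, at all times. From \eqref{eq:slow} we get $\xi=O(t^{-3/2})$, and so $\dot w=O(t^{-3/2})$. Thus $w,s_4\to0$ and, for large $t$,
\begin{equation}\label{eq:rates}
C^{-1}t^{-2}\le\varphi\le Ct^{-2},\qquad\dot\varphi=O(t^{-3}),\qquad w^8=O(t^{-4}).
\end{equation}

\textsc{Step 2: proof of (a).} Write $\hat s,\hat y$ for the first three components of $s,y$. Put $\hat z=(x_1,x_2,\hat s)$ and
\[
\hat A\hat z=(x_1-s_1,\ x_2-s_2,\ x_1+x_2-s_3).
\]
Let $y^\circ$ be $y^{\rm lo}$ or $y^{\rm up}$ according to whether the first pair ends on its lower or upper branch. Then $\hat s^Ty^\circ\le0$ for large $t$. By \eqref{eq:vx}, \eqref{eq:sign} and \eqref{eq:rates}, the function $V=\frac12|\hat z|^2+\frac1{2\beta}|\hat y-y^\circ|^2$ satisfies
\[
\dot V\le\hat s^Ty^\circ-x_1^2-x_2^2-\rho|\hat A\hat z|^2+Ct^{-2}\sqrt V.
\]
Hence $V$ is bounded and $\hat z$ is square integrable. Boundedness of $V$ also makes $\hat z$ Lipschitz. So $\hat z\to0$, and $z\to0$.

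For the rest of the proof, suppose that the trajectory is admissible and $z(t)\to z^*$.

\textsc{Step 3: the possible limits.} We start with an observation. Let $t_k\to\infty$ and $0<\alpha_k\le1$. If $\alpha_kv(t)\to\bar v$ uniformly for $t\in[t_k,t_k+1]$, then
\begin{equation}\label{eq:obs}
\bar v\in N(z^*).
\end{equation}
Indeed, for large $k$ a coordinate with $\bar v_\ell\ne0$ is monotone on this interval, and has speed at least $|\bar v_\ell|/2$ while inactive. Since $z$ converges, the time it spends inactive tends to zero. So we can choose $t_k'$ in the interval at which all these coordinates are active and $\nu=(I-\Pi)v\in N(z)$. Then $\alpha_k\nu(t'_k)\to\bar v$, and \eqref{eq:obs} follows.

Let $A^*=A(z^*)$ and $c^*=c(z^*)$. As $w^*=0$, we have $A^*z^*=c^*$. Since $y(t)/t\to\beta c^*$, the choice $\alpha_k=1/t_k$ gives $-(A^*)^Tc^*\in N(z^*)$. By \eqref{eq:sign}, $-|c^*|^2\ge0$. So $z^*$ is feasible, and $\lambda(t)-y(t_k)\to0$ uniformly on the intervals $[t_k,t_k+1]$.

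If $|y(t_k)|\to\infty$, take $\alpha_k=1/|y(t_k)|$ and pass to a subsequence. We obtain a unit vector $\bar y$ with $-(A^*)^T\bar y\in N(z^*)$. For $z^*\ne0$ this contradicts BVC-LICQ. For $z^*=0$ it implies
\[
\bar y_1+\bar y_3=\bar y_2+\bar y_3=\bar y_4=\bar y_1\bar y_2=0,
\]
which is also impossible. Thus $y$ is bounded.

By \eqref{eq:obs} with $\alpha_k=1$, the pair $(z^*,y^*)$ is M-stationary for every accumulation point $y^*$ of $y$. Now \eqref{eq:sign} gives $\nabla f(x^*)^Tx^*\le0$. Feasibility and $x_1^*+x_2^*=s_3^*\ge0$ imply $x_1^*,x_2^*\ge0$. Hence $z^*=0$, and M-stationarity yields
\[
y_1^*+y_3^*=-1,\qquad y_2^*+y_3^*=-2,\qquad y_4^*=0,\qquad y_1^*y_2^*=0.
\]
The set of accumulation points is connected, so $\hat y$ converges to $y^{\rm lo}$ or to $y^{\rm up}$.

\textsc{Step 4: neither limit is possible.} By \eqref{eq:Pi}, a slack that tends to zero, and whose component of $v$ has a nonzero limit, is eventually zero. Admissibility then leaves two cases for large $t$.
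\begin{itemize}
\item If $\hat y\to y^{\rm lo}$, then $s_1=s_3=0$ and the reaction on $s_1$ is positive. So \eqref{eq:Nzero} applies, giving $s_2\le0$ and $\dot s_2=\lambda_2$. Put $\zeta=(x_1,x_2,s_2)$ and $B\zeta=(x_1,\ x_2-s_2,\ x_1+x_2)$.
\item If $\hat y\to y^{\rm up}$, then $s_2=s_3=0$ and the reaction on $s_2$ is negative. So \eqref{eq:Nplus} applies, giving $\dot s_1=\lambda_1$, while $s_1\ge0$. Put $\zeta=(x_1,x_2,s_1)$ and $B\zeta=(x_1-s_1,\ x_2,\ x_1+x_2)$.
\end{itemize}
In both cases $B$ is invertible. With $\eta=\hat y-\lim\hat y$ and $Q=\operatorname{diag}(1,1,0)$, we have
\begin{equation}\label{eq:linear}
\dot\zeta=-Q\zeta-B^T(\eta+\rho B\zeta)-\varphi e_2+O(t^{-4}),\qquad\dot\eta=\beta B\zeta+O(t^{-4}).
\end{equation}
The homogeneous system is equivalent to
\[
\ddot\zeta+(Q+\rho B^TB)\dot\zeta+\beta B^TB\zeta=0.
\]
Both coefficient matrices are positive definite, so it is exponentially stable. By \eqref{eq:rates}, the pair $(\zeta,\ \eta+\varphi B^{-T}e_2)$ solves the homogeneous first-order system up to a forcing term $O(t^{-3})$. Consequently
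\[
\eta=-\varphi B^{-T}e_2+O(t^{-3}).
\]
Integrating the second equation of \eqref{eq:linear} from $t$ to infinity gives
\[
\beta\int_t^\infty\zeta\,dt'=\varphi(t)\,(B^TB)^{-1}e_2+O(t^{-3}).
\]
In the first case $(B^TB)^{-1}e_2=(-1,2,2)$. By \eqref{eq:rates}, $\int_t^\infty s_2>0$ for large $t$, contradicting $s_2\le0$. In the second case $(B^TB)^{-1}e_2=(-1,1,-1)$. Then $\int_t^\infty s_1<0$, contradicting $s_1\ge0$. This proves (b).
\end{proof}

\subsection{Convergence to a Nonstationary Point}

Problem \eqref{eq:ex} has a degenerate objective, so one might hope that Corollary~\ref{cor:generic} survives under GCQ. It does not. For $0<p<1$ consider
\begin{equation}\label{eq:ex2}
f(x)=\tfrac12x^2-px,\qquad H(x)=G(x)=x,\qquad\FS=[-1,1].
\end{equation}
The feasible set is $[0,1]$, and the tangent and linearized cones agree at each of its points. The only strongly stationary point is $x=p$. The origin is a strict local maximizer.

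\begin{theorem}
Let $0<p<1$, $\rho>\beta$ and $\rho^2\ge12\beta$. For a nonempty open set of initial values, the trajectory of \eqref{eq:ex2} never meets the bi-active point and satisfies $x(t)\to0$.
\end{theorem}
\begin{proof}
Let $s$ be the slack of $G$. While $s<0$ and $|x|<1$, the variables $\zeta=(x,s)$ and $\eta=y-(p,0)$ solve the homogeneous version of \eqref{eq:linear}, with $B\zeta=(x,x-s)$ and $Q=\operatorname{diag}(1,0)$. A number $-\varepsilon$ is an eigenvalue exactly when
\[
T(\varepsilon)=\varepsilon^2I-\varepsilon Q+(\beta-\rho\varepsilon)B^TB,\qquad B^TB=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},
\]
is singular. We have $B^TB\succ\frac13I$ and $\rho^2\ge12\beta$. So for each complex $\zeta\ne0$ the quadratic $\bar\zeta^TT(\varepsilon)\zeta$ has two distinct positive roots. All eigenvalues are therefore real and negative. They are semisimple, because a Jordan chain would produce a double root.

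The matrix $T(0)$ is positive definite, whereas $T(\beta/\rho)$ has a negative diagonal entry. Thus the smallest decay rate $\varepsilon_1$ is less than $\beta/\rho$. The off-diagonal entry of $T(\varepsilon_1)$ is nonzero, so both components of its kernel vector are nonzero. Hence for small $a>0$ there is a solution with $s(t)=-ae^{-\varepsilon_1t}$ and $|x|<\frac12$.

The matrix exponential of the system is $O(e^{-\varepsilon_1t})$. All nearby solutions therefore keep $s<0$ and $|x|<1$, and tend to zero.
\end{proof}

\section{Conclusion}

GCQ makes local minimizers equilibria of the piecewise flow, but it does not make the flow converge. Switching can continue forever between two branches on each of which the primal variables would converge, and no choice of $\rho$ and $\beta$ prevents this. Under BVC-LICQ, all branches share one multiplier estimate and hence one Lyapunov function. This gives convergence for analytic data under arbitrary switching, and generic convergence of the flow and the algorithm to strongly stationary points.

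Our positive results require a nearly feasible start for the flow and a feasible start for the algorithm, and their thresholds depend on the problem. We do not claim that the truss instances of~\cite{NHPK} satisfy Assumption~\ref{ass}. The counterexamples concern the flow, and we have not determined how the algorithm with unbounded step sizes behaves on them.

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Consider a time at which \eqref{eq:flow} and \eqref{eq:Pi} hold and the rule leaves $\sigma$ unchanged. The reaction is normal to $B_\sigma$ and equals $v$ on active coordinates. If $s_i>0$, then \eqref{eq:Nplus} holds.

Let $s_i=0$, and suppose $\nu_{ij}\ne0$ for some $j$. Then $s_{ij}=0$. If $\sigma_{ij}=0$, normality gives $v_{ij}>0$, and the rule would switch. If $\sigma_{ij}=1$, it gives $v_{ij}<0$. In that case either the whole block is on the upper branch, so that $v_i\le0$, or the test on $v_i$ is waived. Again the rule would switch. Hence all $\nu_{ij}$ vanish. If all $s_{ij}$ are positive, normality gives $\nu_i\le0$. So \eqref{eq:Nzero} holds.

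For existence we use an explicit scheme with step $\tau$. Put $\tilde z=z+\tau v$, $x^+=P_\FS(\tilde x)$ and $y^+=y+\tau\beta c(z)$. In block $i$ put
\[
(s_i^+,s_{ij}^+)=\begin{cases}(\tilde s_i,\ \max\{\tilde s_{ij},0\})&\text{if }\tilde s_i>0\text{ and }\min_js_{ij}\ge0,\\(0,\ \tilde s_{ij})&\text{otherwise.}\end{cases}
\]
Then $z^+\in\Omega$. Each component of $d=(z^+-z)/\tau$ lies between $0$ and the corresponding component of $v$, so $|d|^2\le v^Td$. In each block, $v-d$ satisfies \eqref{eq:Nplus} or \eqref{eq:Nzero} at the old or the new slacks. Its $x$-part is normal to $\FS$ at $x^+$.

Since $\FS$ is compact, $v$ and $c$ grow at most linearly in $(z,y)$. Along a sequence $\tau\to0$, the piecewise linear interpolants $(z^\tau,y^\tau)$ thus converge locally uniformly to a locally Lipschitz curve $(z,y)$. Their derivatives converge weakly in $L^2(0,T)$ for each $T$. The limit satisfies $\dot y=\beta c$. It also satisfies \eqref{eq:Pi}, because the scheme does not truncate coordinates that are away from their active values.

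We obtain strong convergence of the velocities by the device of~\cite{BCC}. With $v^\tau$ the piecewise constant interpolant of $v$,
\[
\limsup_{\tau\to0}\int_0^T|\dot z^\tau|^2\le\lim_{\tau\to0}\int_0^T(v^\tau)^T\dot z^\tau=\int_0^Tv^T\dot z=\int_0^T|\dot z|^2.
\]
So $\dot z^\tau\to\dot z$ in $L^2$, and almost everywhere along a subsequence. As $N$ has a closed graph, $v-\dot z\in N(z)$ almost everywhere.

Every element of $N(z)$ is normal to some box $B_\sigma$ containing $z$. By \eqref{eq:Pi}, $\dot z$ is tangent to this box and orthogonal to $v-\dot z$. Hence \eqref{eq:flow} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
There are finitely many choices of active coordinates and their values. Fix one. The corresponding points of $\Omega$ form a relatively open subset of an affine space. The triples $(z,\lambda,p)$ for which $(z,\lambda)$ is critical for $f+p^Tx$ are defined by
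\[
c(z)=0,\qquad \Pi\big(\nabla_z\Lag(z,\lambda)+(p,0)\big)=0.
\]
This system has a surjective derivative. Indeed, $c$ can be varied through $z$ by BVC-LICQ, then the slack components through $\lambda$, and then the $x$-components through $p$. So its solutions form a $C^1$ manifold of dimension $n$.

Property (ii) holds exactly at the regular points of the projection of this manifold to $p$. By Sard's theorem, it holds at all critical pairs for almost every $p$.

Requiring one active component of the gradient to vanish as well preserves surjectivity, by the same argument. It defines a manifold of dimension $n-1$, whose projection is a null set. This gives (i).

Finally, two distinct critical pairs satisfying (ii) are locally $C^1$ functions of $p$. Their points $x,x'$ differ, since $x$ determines both $s$ and $\lambda$. The difference of their objective values has gradient $x-x'\ne0$ with respect to $p$, so it vanishes only on a null set. Countably many such local descriptions cover all cases.
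\end{proof}

\end{document}
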